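# The finite-time price of bumpless transfer in switched linear systems: An optimal filter design approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-pass filter between a switched controller and the plant removes control bumps. This paper asks which filter does the least harm to finite-time stability. We consider disturbance-free switched linear loops, synchronous or asynchronous, and stable, strictly proper, time-invariant linear filters with unit static gain. First, under arbitrary switching and as the bandwidth $K_f$ tends to infinity, no filter has a smaller worst-case gain than an explicit blended system. The first-order filter attains this bound whenever the plant has one input or two modes. With two or more inputs, no filter of finite order attains it on all loops. For a scalar filter of order $N$ placed on every channel, the infimum of the worst-case excess, measured as a normalized uncertainty, is exactly $1/(2N)$. Furthermore, for each $N$ there is a two-input loop that all such filters destabilize at every bandwidth, although one of order $N+1$ keeps it stable at every bandwidth. Finally, under an average dwell time $\tau_a$ with $\theta=K_f\tau_a$ fixed, the worst-case excess of the first-order filter with two or more inputs is exactly $\tanh(\theta/2)/\theta$.

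**Keywords:** Bumpless transfer control; Finite-time stability; Asynchronously switched systems; Optimal filter order

## 1. Introduction

Switched systems are commonly controlled by one controller per mode. The control signal then jumps when the controller changes, and bumpless transfer methods aim to suppress these jumps [2]. Liu, Wu, Du and Fei [1] pass the output of a dynamic output feedback controller through the filter $\dot x_f=K_f(u-x_f)$ and study finite-time stability under asynchronous switching. They note that the phase lag of the filter harms the transient. Input filters are also standard in gain scheduling [3]. In both settings the filter is chosen in advance.

Moreover, a high bandwidth does not remove the harm. A singularly perturbed switched system can be unstable although its reduced system is stable [4]. For a given fast subsystem, Chitour, Haidar, Mason and Sigalotti [5] bound the limiting Lyapunov exponent from below by a system indexed by all fast switching signals, and from above by a differential inclusion. If a dwell time stays fixed while the bandwidth grows, the reduced system is exact [6]. These results analyze a fast subsystem that is given. In bumpless transfer the designer chooses it, which raises a different question: *which filter is best, and how much does it cost?*

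The main contributions are as follows. Except in item 4, switching is arbitrary.

1. An explicit blended system bounds the high-bandwidth gain of every linear filter from below. The filter of [1] attains the bound for plants with one input or two modes.
2. For two or more inputs, the best scalar filter of order $N$ has high-bandwidth price exactly $1/(2N)$, as an infimum. Filters that couple the channels improve on this by at most a factor of six for the same number of states.
3. On explicit two-input loops, the order of a scalar filter decides stability at every bandwidth.
4. For two or more inputs, the high-bandwidth price of the first-order filter under average dwell time is found in closed form. So is the leading term of the optimal price when slew and lag are limited.

Several tools are borrowed. Lemma 2 is a standard averaging argument in the manner of [7, 5]. The contrast between one and several inputs resembles that between scalar and multivariable Zames–Falb multipliers [8, 9]. Anderson and Green [10] bounded the Hilbert transform of a rational function in terms of its degree. Lemma 5 is a sharp inequality of that kind, and it adapts a device of Newman [11]. Sums of first-order terms with geometrically spaced poles are classical in constant-loss modeling [12].

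Section 2 sets up the problem, and Section 3 proves the estimates. Section 4 states the main results, Section 5 gives an example, and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** $|\cdot|$ and $\|\cdot\|$ are the Euclidean and spectral norms, and $\mathrm i$ is the imaginary unit. We write $(h*f)(\tau)=\int_0^\tau h(\tau-\tau')f(\tau')\,d\tau'$. For a family $(X_q)$ and a probability vector $p$, $X(p)=\sum_q p_qX_q$. Constants $C$ and $O(\cdot)$ may depend on the loop, the filter, the horizon $T$ and the chatter bound $N_0$, but not on $K_f$ or the switching signal.

## 2. Problem Formulation and Preliminaries

Consider the plant and controller of [1] without disturbance:
$$\dot x=A_\sigma x+B_\sigma v,\quad y=C_\sigma x,\qquad \dot x_c=A_{c\hat\sigma}x_c+B_{c\hat\sigma}y,\quad u=C_{c\hat\sigma}x_c+D_{c\hat\sigma}y .$$
Here $v\in\mathbb R^{n_u}$ is the filtered input, and $\sigma,\hat\sigma\in\{1,\dots,S\}$ are the plant and controller modes. With $z=(x,x_c)$ and $q=(\sigma,\hat\sigma)$,
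$$\dot z=F_qz+G_qv,\qquad u=L_qz, \tag{1}$$
where
$$F_{(i,j)}=\begin{bmatrix}A_i&0\\B_{cj}C_i&A_{cj}\end{bmatrix},\quad G_{(i,j)}=\begin{bmatrix}B_i\\0\end{bmatrix},\quad L_{(i,j)}=\begin{bmatrix}D_{cj}C_i&C_{cj}\end{bmatrix}.$$
A *loop* is a finite family $(F_q,G_q,L_q)$. The index $q$ runs over the pairs $(i,i)$ in the synchronous case and over all pairs in the asynchronous case.

*Arbitrary switching* allows every piecewise constant $q(\cdot)$. This also describes detection delays that vary in $(0,\tau_d]$ with no dwell time. Indeed, inserting short passages through intermediate pairs approximates any $q(\cdot)$ in $L^1$ by signals of that kind.

The filter is
$$\dot x_f=K_f(A_fx_f+B_fu),\qquad v=C_fx_f,\qquad x_f\in\mathbb R^{n_f}. \tag{2}$$
We assume that $A_f$ is Hurwitz and that $H(s)=C_f(sI-A_f)^{-1}B_f$ satisfies $H(0)=I$. The impulse response is $h(\tau)=C_fe^{A_f\tau}B_f$.

A *scalar filter of order $N$* applies one scalar transfer function of degree at most $N$, also denoted by $H$, to every channel. For such a filter put
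$$\mu(H)=\max_{\omega\in\mathbb R}|\operatorname{Im}H(\mathrm i\omega)| .$$
A *relaxation filter* is a scalar filter of the form
$$H(s)=\sum_l\frac{\beta_l}{1+\gamma_ls},\qquad \beta_l,\gamma_l>0,\quad\sum_l\beta_l=1 .$$
The filter of [1] is $H_1(s)=1/(1+s)$.

**Definition 1** (*See [13]*). A signal has average dwell time (ADT) $\tau_a$, with chatter bound $N_0\ge1$, if it jumps at most $N_0+(t'-t)/\tau_a$ times in each interval $(t,t')$.

**Definition 2** (*See [1]*). Let $0<c_1<c_2$ and $Q>0$. System (1)–(2) with $x_f(0)=0$ is finite-time stable if $z(0)^TQz(0)<c_1$ implies $z(t)^TQz(t)<c_2$ on $[0,T]$ for all admissible signals.

We change coordinates so that $Q=I$. Let $\Gamma(t;K_f)$ be the supremum of $|z(t)|$ over $|z(0)|\le1$ and all admissible signals, with $x_f(0)=0$. Finite-time stability means that $c_1\Gamma(t;K_f)^2\le c_2$ on $[0,T]$.

**Definition 3.** The *blended matrices* are $M(p)=F(p)+G(p)L(p)$. For $r\ge0$ let
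$$\mathcal M_r=\operatorname{conv}\{M(p)\}+\{\Delta:\|\Delta\|\le r\}.$$
Let $\Gamma_r(t)$ be the supremum of the norm of the transition matrix at time $t$ of $\dot z=X(t)z$, over piecewise constant $X(\cdot)\in\mathcal M_r$.

By Gronwall's inequality, $\Gamma_r\to\Gamma_0$ uniformly on $[0,T]$ as $r\to0$. The size of the switching in the feedback path is measured by
$$\rho=\rho_G\rho_L,\qquad \rho_G=\min_{G_*}\max_q\|G_q-G_*\|,\qquad\rho_L=\min_{L_*}\max_q\|L_q-L_*\| .$$

**Definition 4.** The *price* $\mathcal P(H)$ is the infimum of all $c\ge0$ such that, under arbitrary switching,
$$\limsup_{K_f\to\infty}\Gamma(t;K_f)\le\Gamma_{c\rho}(t)$$
for every $t>0$ and every loop with $n_u$ inputs, of any dimension and with any number of modes.

Thus the price is the robustness margin that the filter demands of the blended system.

**Lemma 1** (*Relaxation theorem, see [14]*). Let $\mathcal X$ be a compact set of matrices, and let $X(\cdot)$ be measurable with values in $\operatorname{conv}\mathcal X$. On a bounded interval, the transition matrix of $X(\cdot)$ is a uniform limit of transition matrices of piecewise constant signals in $\mathcal X$.

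System (1)–(2) is affine in $(F_q,G_q,L_q)$. Under arbitrary switching we may therefore use *relaxed signals* $p(\cdot)$, with matrices $F(p),G(p),L(p)$.

## 3. Finite-time stability analysis

We first reduce the problem to averages over short windows. Let $K_f\ge1$, $\delta=K_f^{-1/2}$ and $\Theta=1/\delta$. On the window $[t,t+\delta]$, use the fast time $\tau\in[0,\Theta]$ and the signal $q(t+\tau/K_f)$, and define
$$\bar M_t=\frac1\Theta\int_0^\Theta\big(F_q+G_q\,(h*L_q)\big)\,d\tau .$$

**Lemma 2.** Consider (1)–(2) on $[0,T]$ with an ordinary or relaxed signal and $|z(0)|,|x_f(0)|\le1$.

(a) Suppose that, on all windows and for all unit vectors $\xi,\zeta$,
$$\xi^T\bar M_t\zeta\le\max_p\xi^TM(p)\zeta+r+O(\delta). \tag{3}$$
Then $|z(t)|\le\Gamma_r(t)+O(\delta)$, uniformly for bounded $r$.

(b) Let $M^\circ(\cdot)$ be a fixed piecewise constant function. Suppose that $\bar M_t=M^\circ(t)+O(\delta)$ on all windows free of its jumps. Then $z$ tends to the solution of $\dot z=M^\circ z$ as $K_f\to\infty$.

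*Proof.* Since $A_f$ is Hurwitz, $|x_f(t)|\le C(1+\max_{t'\le t}|z(t')|)$. By Gronwall's inequality, $z$, $\dot z$ and $x_f$ are bounded on $[0,T]$. Hence, on a window,
$$v(t+\tau/K_f)=C_fe^{A_f\tau}x_f(t)+(h*L_q)(\tau)\,z(t)+O(\delta).$$
The first term integrates to $O(1/K_f)=O(\delta^2)$ in the original time. Therefore
$$z(t+\delta)=(I+\delta\bar M_t)z(t)+O(\delta^2).$$

(a) For a unit vector $\xi$, the support function of the compact convex set $\mathcal M_rz$ is $\max_p\xi^TM(p)z+r|z|$. So (3) puts $\bar M_tz(t)$ within $O(\delta)$ of $\mathcal M_rz(t)$. Thus $z(t+\delta)=e^{\delta X}z(t)+O(\delta^2)$ for some $X\in\mathcal M_r$. There are at most $T/\delta$ windows, and products of these exponentials are bounded. The total error, including a last incomplete window, is $O(\delta)$.

(b) Argue in the same way with $X=M^\circ(t)$. Each of the boundedly many exceptional windows adds $O(\delta)$. ∎

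To verify (3) for a scalar filter, fix $\xi,\zeta$ and any matrices $G_*,L_*$. Let $\psi=\max_p\xi^TM(p)\zeta$ and
$$b_q=(G_q-G_*)^T\xi,\qquad k_q=(L_q-L_*)\zeta,\qquad a_q=\xi^T(F_q+G_*L_q+G_qL_*-G_*L_*)\zeta-\psi .$$
Then
$$a(p)+b(p)^Tk(p)=\xi^TM(p)\zeta-\psi\le0\quad\text{for all }p. \tag{4}$$
The kernel $h$ decays exponentially and has integral one. Hence $\int_0^\Theta|h*1-1|=O(1)$, and $\int_0^\Theta(h*f-f)=O(\sup|f|)$ for bounded $f$. It follows that
$$\Theta\,(\xi^T\bar M_t\zeta-\psi)=\mathcal I+O(1),\qquad \mathcal I:=\int_0^\Theta\big(a_q+b_q^T(h*k_q)\big)\,d\tau . \tag{5}$$
So (3) follows from $\mathcal I\le r\Theta+O(1)$. For one channel, this holds with $r=0$.

**Lemma 3.** Let $b_q,k_q$ be scalars satisfying (4), and let $H$ be a relaxation filter. Then
$$\mathcal I\le\max_q|b_q|\,\max_q|k_q|\,\sum_l\beta_l\gamma_l .$$

*Proof.* Put $B=\max_q|b_q|$. For $\kappa\in\mathbb R$ let $e_q=a_q+b_q\kappa$ and $d_q=k_q-\kappa$. At a single mode, (4) reads $e_q+b_qd_q\le0$, so $e_q\le B|d_q|$.

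Suppose that $d_q>0>d_{q'}$. Mix $q$ and $q'$ with weights proportional to $-d_{q'}$ and $d_q$. Then $k(p)=\kappa$, and (4) gives $e_q/d_q\le e_{q'}/d_{q'}$.

Define $g(\kappa)$ as the maximum of $-B$ and all the ratios $e_q/d_q$ with $d_q>0$. This function is piecewise continuous. The preceding inequalities give $|g|\le B$ and
$$a_q+b_q\kappa\le g(\kappa)(k_q-\kappa)\qquad\text{for all }q,\kappa .$$
Now let $\gamma\dot\kappa=k_q-\kappa$ with $\kappa(0)=0$. Then
$$\int_0^\Theta(a_q+b_q\kappa)\,d\tau\le\gamma\int_0^\Theta g(\kappa)\dot\kappa\,d\tau=\gamma\int_0^{\kappa(\Theta)}g\le\gamma B\max_q|k_q| .$$
Take $\gamma=\gamma_l$ and sum with the weights $\beta_l$. ∎

With several channels, $g(\kappa)^Td\kappa$ need not be an exact differential. A signed area remains, which the next lemma bounds.

**Lemma 4.** Let (4) hold with $|b_q|\le\rho_G$ and $|k_q|\le\rho_L$.

(a) For a relaxation filter, $\mathcal I\le\rho\,\mu(H)\,\Theta+O(1)$.

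(b) Let $H=H_1$, and suppose that $q$ jumps at most $N_0+\Theta/\theta$ times in $(0,\Theta)$. Then, uniformly in $\theta>0$,
$$\mathcal I\le\rho\,\frac{\tanh(\theta/2)}{\theta}\,\Theta+O(1).$$

*Proof.* Let $\tilde a,\tilde b,\tilde k$ be the responses of $1/(1+\gamma s)$ to $a_q,b_q,k_q$, starting from rest. At time $\tau$ they equal $(1-e^{-\tau/\gamma})(a(p),b(p),k(p))$ for some probability vector $p$. By (4), $\tilde a+\tilde b^T\tilde k\le\rho e^{-\tau/\gamma}$. The filter equations give the identity
$$a_q+b_q^T\tilde k=\tilde a+\tilde b^T\tilde k+\gamma\frac{d}{d\tau}\Big(\tilde a+\tfrac12\tilde b^T\tilde k\Big)+\tfrac12\big(b_q^T\tilde k-k_q^T\tilde b\big).$$
Integrating, and summing over the sections of the filter, we obtain
$$\mathcal I\le\mathcal A+O(1),\qquad\mathcal A:=\frac12\int_0^\Theta\big(b_q^T(h*k_q)-k_q^T(h*b_q)\big)\,d\tau .$$

(a) Extend $b_q$ and $k_q$ by zero outside $[0,\Theta]$. The antisymmetric part of convolution with $h$ has Fourier multiplier $\mathrm i\operatorname{Im}H(\mathrm i\omega)$. Parseval's identity gives $\mathcal A\le\mu(H)\rho\Theta$.

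(b) If $\rho=0$, then $\mathcal A=0$. Otherwise rescale $b$ and $k$ by reciprocal factors so that $U=(b_q,k_q)$ satisfies $|U|^2\le2\rho$. With $w=(\tilde b,\tilde k)$ we have $\dot w=U-w$ and
$$\mathcal A=\tfrac12\int_0^\Theta\Omega(w,\dot w)\,d\tau,\qquad \Omega\big((b',k'),(b,k)\big)=b^Tk'-k^Tb' .$$
Note that $|\Omega(w,w')|\le|w||w'|$.

On an interval of constancy of length $\theta_j$, the point $w$ moves along a segment from $w_-$ to $w_+$. Put $m=(w_++w_-)/2$, $d=w_+-w_-$ and $t_j=\tanh(\theta_j/2)$. The interval contributes $\frac12\Omega(m,d)$ to $\mathcal A$. Solving the filter equation gives $U=m+d/(2t_j)$, so
$$t_j|U|^2=t_j|m|^2+\frac{|d|^2}{4t_j}+m^Td\ \ge\ \Omega(m,d)+\tfrac12\big(|w_+|^2-|w_-|^2\big).$$
The last term telescopes and $w(0)=0$. Hence $\mathcal A\le\rho\sum_jt_j$.

By concavity, $\tanh(x/2)\le g_0+g_1x$ for $x\ge0$, where the right side is the tangent at $x=\theta$ and $0\le g_0\le1$. There are at most $N_0+1+\Theta/\theta$ intervals. Thus
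$$\sum_jt_j\le N_0+1+\Theta\,(g_0/\theta+g_1)=N_0+1+\Theta\,\frac{\tanh(\theta/2)}{\theta}.\qquad∎$$

It remains to see how small $\mu(H)$ can be. The next lemma allows complex poles and arbitrary zeros.

**Lemma 5.** Every scalar filter of order $N$ satisfies $\mu(H)\ge1/(2N)$.

*Proof.* The Dirichlet integral gives
$$-\int_0^\infty\operatorname{Im}H(\mathrm i\omega)\,\frac{d\omega}{\omega}=\frac\pi2\int_0^\infty h=\frac\pi2 . \tag{6}$$
Let $H$ have degree $n\le N$. Take $\mu'>\mu(H)$ and put $f(\omega)=-\operatorname{Im}H(\mathrm i\omega)/\mu'$. Then $|f|<1$ and $f=V/W$, where $W$ is an even positive polynomial of degree $2n$ and $V$ is a real odd polynomial of lower degree.

The polynomial $W+V$ is positive on $\mathbb R$. So it equals $c\prod_{l=1}^n|\omega-\zeta_l|^2$ with nonreal $\zeta_l$. Replacing $\omega$ by $-\omega$ gives $W-V=c\prod_l|\omega+\zeta_l|^2$. Therefore
$$\frac{1+f}{1-f}=\prod_{l=1}^n\frac{1+f_l}{1-f_l},\qquad f_l(\omega)=-\frac{2\omega\operatorname{Re}\zeta_l}{\omega^2+|\zeta_l|^2}\in(-1,1).$$
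That is, $f=\tanh\big(\sum_l\operatorname{artanh}f_l\big)$. Since $\tanh$ is odd, increasing, and subadditive on $[0,\infty)$, we get $|f|\le\sum_l|f_l|$. By (6),
$$\frac{\pi}{2\mu'}\le\sum_l\int_0^\infty|f_l|\,\frac{d\omega}\omega=\sum_l\frac{\pi|\operatorname{Re}\zeta_l|}{|\zeta_l|}\le\pi N .$$
Let $\mu'\downarrow\mu(H)$. ∎

## 4. Filter optimization

The first theorem identifies a loss that no filter avoids. It also gives two cases in which the filter of [1] is optimal for each individual loop.

**Theorem 1.** Consider (1)–(2) under arbitrary switching.

(a) For every loop, every filter and every $t>0$,
$$\liminf_{K_f\to\infty}\Gamma(t;K_f)\ge\Gamma_0(t).$$

(b) Suppose that $n_u=1$ or that the plant has two modes. Then every relaxation filter, in particular $H_1$, satisfies
$$\Gamma(t;K_f)\le\Gamma_0(t)+CK_f^{-1/2}\qquad(0\le t\le T).$$

*Proof.* See Appendix A. ∎

For several inputs, higher order helps. For $\gamma>1$ define
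$$H_{N,\gamma}(s)=\frac1N\sum_{l=0}^{N-1}\frac1{1+\gamma^ls}.$$

**Theorem 2.** Let $n_u\ge2$, with arbitrary switching.

(a) Every scalar filter has $\mathcal P(H)\ge\mu(H)$. A relaxation filter has $\mathcal P(H)=\mu(H)$, and on every loop it satisfies
$$\Gamma(t;K_f)\le\Gamma_{\rho\mu(H)}(t)+CK_f^{-1/2}\qquad(0\le t\le T).$$

(b) Over all scalar filters of order $N$,
$$\inf_H\mathcal P(H)=\frac1{2N},\qquad\text{and}\qquad\mathcal P(H_{N,\gamma})\le\frac1{2N}\Big(1+\frac{\pi}{\ln\gamma}\Big).$$

(c) Every filter (2), scalar or not, has $\mathcal P(H)\ge\lfloor n_u/2\rfloor/(4n_f)$.

*Proof.* See Appendix B. ∎

A scalar filter of order $N$ uses $n_f=Nn_u$ states. By (c), coupling the channels gains at most a factor of six. Theorems 1 and 2 also show that, on every loop, $\Gamma_0$ is the infimum over filters of the limiting gain.

For design, suppose that $M(p)+M(p)^T\le2\lambda I$ for all $p$. Then $\Gamma_r(t)\le e^{(\lambda+r)t}$. So the filter $H_{N,\gamma}$, with $\gamma$ and then $K_f$ large, gives finite-time stability whenever
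$$c_1e^{(2\lambda+\rho/N)T}<c_2 .$$

The lower bounds use the *test loops*
$$\dot x=-\alpha x+b_\sigma^Tv,\qquad u=Jb_\sigma x,\qquad |b_i|\le1,\quad J^T=-J,\quad\|J\|\le1. \tag{7}$$
Such a loop is realized by the synchronous gains $D_{ci}=Jb_i$ with $y=x$. It is also realized by $C_i=Jb_i$ with $u=y$, in which case asynchronism plays no role. Every blend equals $-\alpha$, so $\Gamma_r(t)=e^{(r-\alpha)t}$. Also $\rho\le1$.

In the *polygon loop*, $n_u=2$, $J$ is the rotation by $\pi/2$, and $b_1,\dots,b_S$ are the vertices of a regular polygon on the unit circle, with $S\ge3$. For this loop no limit in $K_f$ is needed.

**Theorem 3.** Consider the polygon loop with a scalar filter and any $K_f>0$.

(a) If $\mu(H)<\alpha$, it is exponentially stable under arbitrary switching.

(b) If $\cos^2(\pi/S)\,\mu(H)>\alpha>0$, some periodic switching signal produces an exponentially growing solution.

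Consequently, let $\frac1{2N+2}<\alpha<\frac1{2N}$ and $\cos^2(\pi/S)>2N\alpha$. Then every scalar filter of order $N$ destabilizes the loop at every bandwidth. For large $\gamma$, the filter $H_{N+1,\gamma}$ keeps it stable at every bandwidth.

*Proof.* See Appendix C. ∎

With $S=3$ and $0<\alpha<1/(8N)$, all scalar filters of order $N$ still destabilize the loop. So Theorem 1(b) fails for two inputs and three modes.

Next, we relate the two design parameters $K_f$ and $\tau_a$ of [1].

**Theorem 4.** Let $H=H_1$, let the admissible signals $q$ have ADT $\tau_a$ with chatter bound $N_0$, and put $\theta=K_f\tau_a$. Then every loop satisfies
$$\Gamma(t;K_f)\le\Gamma_r(t)+CK_f^{-1/2}\quad(0\le t\le T),\qquad r=\rho\,\frac{\tanh(\theta/2)}{\theta},$$
with $C$ independent of $\tau_a$. For $n_u\ge2$, each fixed $\theta>0$ and $K_f\to\infty$, no smaller coefficient of $\rho$ is valid for all loops.

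*Proof.* See Appendix D. ∎

Here the ADT counts the jumps of the pair $q$. If each plant switch is followed by one controller switch, a plant ADT of $\tau_a$ gives $q$ an ADT of $\tau_a/2$.

Finally, widely spaced poles make a filter either abrupt or slow. For a scalar filter define the slew and the lag by
$$\nu=\sup_{\omega>0}|\omega H(\mathrm i\omega)|,\qquad\ell=\sup_{\omega>0}\frac{|1-H(\mathrm i\omega)|}{\omega}.$$
At $K_f=1$ these are the $L_2$ gains from $u$ to $\dot v$ and from $\dot u$ to $u-v$. Their product is unchanged by rescaling the bandwidth.

**Theorem 5.** Let $n_u\ge2$. The infimum of $\mathcal P(H)$ over scalar filters of any order with $\nu\ell\le R$ is
$$\frac{\pi+o(1)}{2\ln R}\qquad(R\to\infty).$$

*Proof.* See Appendix E. ∎

## 5. Illustrative Example

The boost converter of [1] has $B_1=B_2$. Hence $\rho=0$, and its blends are convex combinations of the unfiltered closed-loop matrices. By Theorem 1, its filter costs nothing in the high-bandwidth limit.

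To exhibit a cost, take the polygon loop with $S=6$ and $\alpha=0.3$. Without a filter, it obeys $\dot x=-0.3x$ for every switching signal. The numbers below are evaluations of closed formulas.

**Case 1 (arbitrary switching).** For $H_1$ we have $\cos^2(\pi/6)\,\mu(H_1)=0.375>0.3$. The loop is therefore unstable for every $K_f$. At the value $K_f=10$ used in [1], equation (10) below with $\omega=10$ becomes
$$\lambda+0.3=\frac{75}{(10+\lambda)^2+100},$$
which gives the growth rate $\lambda\approx0.072$.

For the second-order filter $H_{2,16}$ and $\omega>0$, put $Y=4\omega+1/(4\omega)$. Then
$$|\operatorname{Im}H_{2,16}(\mathrm i\omega)|=\frac{17}{8}\,\frac{Y}{Y^2+(15/4)^2}\le\frac{17}{60}<0.3 .$$
One extra state per channel thus restores stability for every $K_f$.

**Case 2 (ADT switching).** Keep $H_1$. For $K_f\tau_a=3.1$ the coefficient in Theorem 4 is about $0.295<0.3$. Finite-time stability then holds for any $c_2>c_1$ and $T$, once $K_f$ is large.

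For $K_f\tau_a=1$ the coefficient is about $0.462$. By (11) below, visiting the six modes in cyclic order already produces $0.451$. The state then grows like $e^{0.151t}$ in the limit $K_f\to\infty$.

## 6. Conclusions

Under arbitrary switching and at high bandwidth, the cost of linear bumpless filtering has two parts. The first is the passage to the blended system, which no filter avoids. The second depends on the filter. It vanishes for the first-order filter when there is one input or two modes. With more inputs, its optimal worst-case value for scalar filters of order $N$ is $1/(2N)$. The exact constant for filters that couple the channels remains open, since Theorem 2 fixes it only within a factor of six. Disturbances and nonlinear filters have not been treated.

## Appendix A. Proof of Theorem 1

(a) Apply a piecewise constant relaxed signal $p(\cdot)$. On a window where $p$ is constant, $H(0)=I$ gives $\bar M_t=M(p)+O(\delta)$. By Lemma 2(b), $z$ tends to the solution of $\dot z=M(p(t))z$.

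Lemma 1, applied to (1)–(2), shows that $\Gamma(t;K_f)$ bounds the responses to relaxed signals. Applied to the set $\{M(p)\}$, it shows that the supremum of the limiting responses is $\Gamma_0(t)$. This proves (a).

(b) If $n_u=1$, then Lemma 3 and (5) give (3) with $r=0$.

If the plant has two modes, then $G_q$ takes at most two values. Choose one of them as $G_*$. All the $b_q$ are then multiples of one unit vector $e$. Replacing $b_q,k_q$ by the scalars $e^Tb_q,e^Tk_q$ changes neither (4) nor $\mathcal I$, so Lemma 3 applies again.

In both cases the bound is uniform in $\xi,\zeta$, and Lemma 2(a) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Consider a test loop (7) and a periodic function $b(\tau)$ with values in $\operatorname{conv}\{b_i\}$. Let
$$\mathsf m=\text{the mean over one period of }\ b(\tau)^T\!\int_0^\infty h(\tau')\,J\,b(\tau-\tau')\,d\tau' . \tag{8}$$
Apply the relaxed signal $b(K_ft)$. On each window the filter response approaches its periodic regime exponentially, so $\bar M_t=\mathsf m-\alpha+O(\delta)$. By Lemma 2(b),
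$$x(t)\to e^{(\mathsf m-\alpha)t}x(0). \tag{9}$$
Since $\Gamma_{c\rho}(t)\le e^{(c-\alpha)t}$, it follows that $\mathcal P(H)\ge\mathsf m$.

(a) Use the polygon loop, padded with zeros if $n_u>2$. The polygon contains the disc of radius $c=\cos(\pi/S)$. For $b(\tau)=c(\cos\omega\tau,\sin\omega\tau)$,
$$b(\tau)^TJb(\tau-\tau')=c^2\sin\omega\tau',\qquad\text{so}\qquad\mathsf m=-c^2\operatorname{Im}H(\mathrm i\omega).$$
Maximizing over real $\omega$ and letting $S\to\infty$ gives $\mathcal P(H)\ge\mu(H)$.

For a relaxation filter, take $G_*,L_*$ to be minimizers in the definition of $\rho$. Then Lemma 4(a), (5) and Lemma 2(a) give the upper bound.

(b) The lower bound follows from (a) and Lemma 5. For the upper bound let $f(x)=1/(2\cosh x)$. For $\omega>0$,
$$|\operatorname{Im}H_{N,\gamma}(\mathrm i\omega)|=\frac1N\sum_{l=0}^{N-1}f(\ln\omega+l\ln\gamma).$$
Each superlevel set of $f$ is an interval. It contains at most $1+(\text{length})/\ln\gamma$ of the sample points. Integrating over the levels bounds the sum by
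$$\max f+\frac1{\ln\gamma}\int_{\mathbb R}f=\frac12+\frac{\pi}{2\ln\gamma}.$$
Now apply (a) and let $\gamma\to\infty$.

(c) Let $J$ be block diagonal, with $\lfloor n_u/2\rfloor$ rotations by $\pi/2$ and a zero entry if $n_u$ is odd. For $0<c<1$, choose finitely many unit vectors $b_i$ whose convex hull contains the ball of radius $c$.

For a unit vector $\chi\in\mathbb C^{n_u}$ and $\omega\ne0$, take $b(\tau)=c\operatorname{Re}(\chi e^{\mathrm i\omega\tau})$. The test loops with $\pm J$ give
$$\mathsf m=\pm\tfrac{c^2}2\operatorname{Re}\big(\chi^*H(\mathrm i\omega)J\chi\big).$$
Letting $c\to1$, we obtain
$$\big\|H(\mathrm i\omega)J+(H(\mathrm i\omega)J)^*\big\|\le4\mathcal P(H).$$
The second summand is anticausal. Hence the Hankel operator $\mathcal H$ on $L_2(0,\infty)$ with kernel $h(\tau+\tau')J$ is a compression of this Fourier multiplier, and $\|\mathcal H\|\le4\mathcal P(H)$.

The operator $J^T\mathcal H$ has rank at most $n_f$. Its trace is
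$$\int_0^\infty\operatorname{tr}\big(J^Th(2\tau)J\big)\,d\tau=\tfrac12\operatorname{tr}(J^TJ)=\lfloor n_u/2\rfloor .$$
A trace is at most the rank times the norm, so $\lfloor n_u/2\rfloor\le4n_f\mathcal P(H)$. ∎

## Appendix C. Proof of Theorem 3

Write $h_K(t)=K_fh(K_ft)$. Its transform $H(s/K_f)$ has the same value of $\mu$ as $H$.

(a) Choose $\eta>0$ so small that $K_fA_f+\eta I$ is Hurwitz and the transform $H_\eta$ of $h_\eta=e^{\eta t}h_K$ satisfies $\mu(H_\eta)+2\eta\le\alpha$. The function $X=e^{\eta t}x$ obeys
$$\dot X=(\eta-\alpha)X+b_\sigma^T\big(h_\eta*(Jb_\sigma X)\big)+f,$$
where $f$ comes from the initial filter state and $\|f\|_{L_2}\le C_{K_f}|x_f(0)|$.

Let $w=b_\sigma X$ on $[0,T]$, extended by zero, with Fourier transform $\hat w$. The number $\hat w^*J\hat w$ is purely imaginary and has modulus at most $|\hat w|^2$. By Parseval's identity,
$$\int_0^Tw^T(h_\eta*Jw)\,dt\le\mu(H_\eta)\int_0^TX^2\,dt .$$
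Multiplying the equation for $X$ by $X$ and integrating gives
$$\tfrac12X(T)^2-\tfrac12X(0)^2\le\int_0^T(-\eta X^2+fX)\,dt\le\frac{\|f\|_{L_2}^2}{4\eta}.$$
So $X$ is bounded, uniformly in $T$ and in the switching signal. Thus $x$ decays exponentially, and by (2) so does $x_f$.

(b) Let $c=\cos(\pi/S)$, and choose $\omega$ with $-\operatorname{Im}H(\mathrm i\omega/K_f)=\mu(H)$. Apply the relaxed signal $b(t)=c(\cos\omega t,\sin\omega t)$. Then $x=e^{\lambda t}$, with the filter in its corresponding steady regime, is a solution provided that $\lambda\ge0$ and
$$\lambda+\alpha=c^2\int_0^\infty h_K(t)\sin(\omega t)\,e^{-\lambda t}\,dt . \tag{10}$$
At $\lambda=0$ the right side equals $c^2\mu(H)>\alpha$, and it tends to zero as $\lambda\to\infty$. Hence (10) has a positive root.

The monodromy matrix of (1)–(2) over the period $2\pi/|\omega|$ therefore has an eigenvalue greater than one. By Lemma 1 and continuity of the spectral radius, some ordinary switching signal on that period gives a spectral radius greater than one. Its periodic extension proves (b).

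The last assertion follows from (a), (b), Lemma 5 and the bound on $\mu(H_{N+1,\gamma})$ in Appendix B. ∎

## Appendix D. Proof of Theorem 4

Each window contains at most $N_0+\delta/\tau_a=N_0+\Theta/\theta$ jumps. Lemma 4(b), (5) and Lemma 2(a) give the upper bound. Its constant is uniform in $\theta$ because $r\le\rho/2$.

For sharpness, identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is multiplication by $\mathrm i$. Let $\phi\in(0,\pi)$ be a rational multiple of $2\pi$, and take a polygon loop containing all the points $e^{\mathrm in\phi}$. Set $b=e^{\mathrm in\phi}$ on the $n$th fast-time interval of length $\theta$. This is an ordinary periodic signal with ADT $\tau_a$ and chatter bound one.

Put $E=e^{-\theta}$. The periodic response $\tilde b$ of $H_1$ starts the $n$th interval at $\chi e^{\mathrm in\phi}$, where $\chi=(1-E)/(e^{\mathrm i\phi}-E)$. At time $\tau$ into that interval, $b^TJ\tilde b=-e^{-\tau}\operatorname{Im}\chi$. The mean (8) is therefore
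$$\mathsf m=\frac{(1-E)^2\sin\phi}{\theta\,(1-2E\cos\phi+E^2)} . \tag{11}$$
When $\cos\phi=2E/(1+E^2)$, this equals
$$\frac{1-E}{\theta(1+E)}=\frac{\tanh(\theta/2)}{\theta}.$$
Rational multiples of $2\pi$ approach this angle. By (9), no smaller coefficient is valid. ∎

## Appendix E. Proof of Theorem 5

The filter $H_{N,\gamma}$ has $\nu\le1$ and $\ell\le\gamma^N$. Take $\gamma=R^{1/N}$. Theorem 2(b) gives
$$\mathcal P(H_{N,\gamma})\le\frac1{2N}+\frac{\pi}{2\ln R},$$
and we may let $N\to\infty$.

Conversely, let $\nu\ell\le R$ and $\mu=\mu(H)$. For $\omega>0$,
$$|\operatorname{Im}H(\mathrm i\omega)|\le\min\{\ell\omega,\ \mu,\ \nu/\omega\}.$$
Evaluating at a maximizer shows that $\mu^2\le\nu\ell$. Split the integral (6) at $\omega=\mu/\ell$ and $\omega=\nu/\mu$ to obtain
$$\frac\pi2\le\mu\Big(2+\ln\frac{R}{\mu^2}\Big).$$
If $\mu\le2/\ln R$, then $2\mu+2\mu\ln(1/\mu)=o(1)$ uniformly, so $\mu\ln R\ge\pi/2-o(1)$. Otherwise $\mu\ln R>2$. Since $\mathcal P(H)\ge\mu$, the result follows. ∎
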